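# A capacity criterion for R-superlinear convergence of BFGS in nonmonotone trust region and line search methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Mo proved superlinear convergence of their nonmonotone trust region method by assuming the Dennis–Moré condition. We determine when BFGS updates give R-superlinear convergence without this assumption and without any restriction on the dimension. Let $f$ be twice continuously differentiable on a Hilbert space, let $B_1$ be the initial Hessian approximation, and suppose that the iterates converge to a minimizer with positive definite Hessian $A$. If the essential spectrum of $B_1^{-1}A$ has logarithmic capacity zero, then the convergence is R-superlinear. This holds for the Gu–Mo method with truncated quasi-Newton trial steps, and for the BFGS method with a Wolfe search that tries the unit step first. If the capacity is positive, the conclusion fails already for a quadratic. The main tool is a nonasymptotic, dimension-free extension of the minimax bound for conjugate gradients to BFGS on nonquadratic functions. It also shows that, with asymptotically exact line searches, BFGS attains the best R-factor that the essential spectrum allows.

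*Keywords:* Unconstrained optimization; Nonmonotone trust region method; BFGS update; Superlinear convergence; Logarithmic capacity

## 1. Introduction

This paper deals with the problem

$$\min\{f(x)\mid x\in X\},\tag{1.1}$$

where $X$ is $\mathbb R^n$ or a real Hilbert space and $f$ is twice continuously differentiable.

A trust region method obtains its trial step $d_k$ from the subproblem

$$\min\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\Delta_k,\tag{1.2}$$

where $g_k=\nabla f(x_k)$. Nocedal and Yuan [2] proposed to backtrack along a rejected step. Gu and Mo [1] combined this idea with a nonmonotone rule that descends from [3,4]. They compare trial values with

$$D_1=f(x_1),\qquad D_{k+1}=\eta D_k+(1-\eta)f(x_{k+1}).\tag{1.3}$$

Their superlinear convergence theorem assumes $d_k=-B_k^{-1}g_k$ and the Dennis–Moré condition [5]

$$\|(B_k-A)d_k\|/\|d_k\|\to0,\qquad A=\nabla^2f(x_*).\tag{1.4}$$

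Their experiments start the BFGS update from $B_1=|f(x_1)|I$ and solve problems with 1000 to 2000 variables in at most 114 iterations. So few updates leave $B_k$ equal to $B_1$ on most of the space. Which property of the problem makes the method fast in this regime?

The classical theory [5–7] is asymptotic in a fixed dimension. Rodomanov and Nesterov [8] obtained an explicit superlinear estimate that takes effect after about $n\log\kappa$ iterations, where $\kappa$ is the condition number. Global counterparts appear in [9,10], and sublinear bounds without strong convexity in [11,12]. The superlinear estimates count the eigenvalues of $B_1^{-1}A$ with multiplicity. In Hilbert space, Griewank [13] proved Q-superlinear convergence when $B_1-A$ is compact and the Hessian is Lipschitz continuous. Stoer [14] showed that without compactness the convergence can be merely linear.

More is known for quadratic functions with exact line searches, because BFGS then coincides with the conjugate gradient method [15]. The error obeys a minimax polynomial bound on the spectrum of $B_1^{-1}A$, and polynomial iterations can converge superlinearly for all data precisely when this spectrum has capacity zero [16,17]. Greenbaum [18] showed that perturbed conjugate gradient recurrences obey the minimax bound on a thickened spectrum. These arguments rest on orthogonality or on three-term recurrences, which BFGS lacks on a general function.

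We carry this theory over to nonquadratic $f$, for BFGS steps taken along $-B_k^{-1}g_k$.

1. **A minimax bound** (Theorems 4.1 and 4.2). While the Hessian stays relatively close to $A$, BFGS obeys the conjugate gradient bound on an enlarged set, with an explicit dimension-free prefactor. Line searches of relative accuracy $\theta<1$ add a disc of radius $\theta$ to the spectrum, and the nonlinearity thickens the set. A similar bound holds for unit steps if $B_1\succeq A$ and the Hessian deviations have a small sum.
2. **The optimal R-factor** (Theorems 4.3 and 4.4). If BFGS with asymptotically exact line searches converges to a nondegenerate minimizer, its R-factor is at most the worst-case factor of conjugate gradients on the quadratic model.
3. **A capacity criterion** (Theorems 5.1 and 5.2). For Algorithm 1 below and for the standard Wolfe method, convergence to a nondegenerate minimizer is always R-superlinear if and only if the essential spectrum of $B_1^{-1}A$ has capacity zero.

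Compactness of $B_1-A$ means that the essential spectrum is contained in $\{1\}$. The new criterion admits every finite or countable essential spectrum, and it is unaffected by the scaling of $B_1$. To our knowledge, results of this kind were not available for nonquadratic functions.

Powell [6] and Byrd and Nocedal [7] follow the trace and determinant of $B_k$. We follow the perturbation determinant [19] of the pencil $A-zB_k$ for complex $z$. Each step satisfies an inequality that survives the nonlinearity, while the determinant has singularities only on the *initial* spectrum. The maximum principle then takes the place of orthogonality.

Section 2 states the algorithm and Section 3 treats global convergence. Sections 4 and 5 contain the main results, Section 6 gives examples, and Section 7 concludes.

## 2. Algorithm

We write $u^Tv$ for the inner product, extended bilinearly to complex vectors, and $f_k$ for $f(x_k)$. An operator is called positive definite if it is bounded and self-adjoint with spectrum in $(0,\infty)$. Determinants are taken only of finite-rank perturbations of the identity.

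Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For $s_k^Ty_k>0$, the BFGS update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{2.1}$$

It preserves positive definiteness. With $\Pi_k=I-s_ky_k^T/s_k^Ty_k$, it satisfies the standard identities

$$B_{k+1}^{-1}=\Pi_kB_k^{-1}\Pi_k^T+\frac{s_ks_k^T}{s_k^Ty_k},\qquad \det(B_{k+1}B_k^{-1})=\tau_k:=\frac{s_k^Ty_k}{s_k^TB_ks_k}.\tag{2.2}$$

**Algorithm 1** (*Gu–Mo method with truncated BFGS steps*).

*Step 1.* Choose $x_1$, $\Delta_1>0$, a positive definite $B_1$, and constants $0<c_1<1<c_2$, $\mu,\lambda\in(0,1)$, $\delta\in(0,1/2)$, $\eta\in[0,1)$. Set $k=1$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Set $d_k=-\min\{1,\Delta_k/\|B_k^{-1}g_k\|\}\,B_k^{-1}g_k$.

*Step 4.* Compute $\rho_k=(D_k-f(x_k+d_k))/(\phi_k(0)-\phi_k(d_k))$.

*Step 5.* If $\rho_k<\mu$, set $\Delta_{k+1}=c_1\Delta_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\lambda,\lambda^2,\dots\}$ with

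$$f(x_k+\alpha d_k)\le D_k+\delta\alpha g_k^Td_k.\tag{2.3}$$

*Step 6.* If $\rho_k\ge\mu$, set $x_{k+1}=x_k+d_k$. In this case take $\Delta_{k+1}=c_2\Delta_k$ if $\|d_k\|=\Delta_k$, and $\Delta_{k+1}=\Delta_k$ otherwise.

*Step 7.* Apply (2.1) if $s_k^Ty_k>0$, and otherwise set $B_{k+1}=B_k$. Increase $k$ by one and return to Step 2.

**Remark 2.1.** The radii are the upper end points of the intervals allowed in [1], and Step 7 is the update used in its experiments. Step 3 selects a particular approximate solution of (1.2). It covers the case $d_k=-B_k^{-1}g_k$ assumed in [1, Theorem 3.2], but excludes boundary steps that leave the quasi-Newton direction.

Most of the analysis does not depend on how step lengths are chosen. By a *BFGS run* we mean iterates with $s_k=-t_kB_k^{-1}g_k$, $t_k>0$, $s_k^Ty_k>0$ and the update (2.1). The relative line search error is

$$\theta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=1-t_k\tau_k.\tag{2.4}$$

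In Algorithm 1 we have $0<t_k\le1$. Asymptotic statements refer to sequences that do not terminate.

## 3. Global convergence

Let $J=\{k:\rho_k<\mu\}$. The first lemma follows [1, Lemmas 3.1 and 3.2].

**Lemma 3.1.** *Algorithm 1 is well defined, $f_k\le D_k$, and*

$$D_k-D_{k+1}=(1-\eta)(D_k-f_{k+1})\ge(1-\eta)\min\{\mu/2,\delta\}\,|g_k^Ts_k|.$$

**Proof.** Suppose $f_k\le D_k$. Since $g_k^Td_k<0$, the search (2.3) terminates. Step 3 gives $\phi_k(0)-\phi_k(d_k)\ge|g_k^Td_k|/2$, so either acceptance test yields the inequality. Finally, $D_{k+1}-f_{k+1}=\eta(D_k-f_{k+1})\ge0$. □

Rejections occur only where the model underestimates the curvature.

**Lemma 3.2.** *Let $k\in J$ and $s_k^Ty_k>0$. Suppose that $s_k^T\nabla^2f(x_k+\xi s_k)s_k\le L\,s_k^Ty_k$ for $0\le\xi\le1/\lambda$. Then*

$$L\tau_k>\min\{2-\mu,\,2-2\delta\},\qquad Lt_k\tau_k>\min\{2-2\mu,\,\lambda\}.$$

**Proof.** We have $s_k^TB_ks_k=t_k|g_k^Ts_k|$. By Taylor's theorem and Lemma 3.1,

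$$D_k-f(x_k+\xi s_k)\ge\xi\,|g_k^Ts_k|\,(1-L\xi t_k\tau_k/2).$$

If $\alpha_k=1$, then $\rho_k<\mu$ gives $1-Lt_k\tau_k/2<\mu(1-t_k/2)$. Hence $Lt_k\tau_k>2-2\mu+\mu t_k\ge(2-\mu)t_k$.

If $\alpha_k<1$, then $t_k\le\lambda$, and (2.3) failed at the point with $\xi=1/\lambda$. Hence $Lt_k\tau_k>2\lambda(1-\delta)$. Both claims follow in either case. □

**Lemma 3.3.** *If the iterates of Algorithm 1 are bounded, there is a constant $C$ such that, for all $K$,*

$$\#\{k\le K:t_k\ne1\}\le C\,(1+\#\{k\le K:k\in J\}).$$

**Proof.** The radius grows only when $\Delta_k=\|s_k\|$, so it is bounded. If the first $K$ iterations contain $i$ enlargements and $j$ rejections, then $\Delta_{K+1}=\Delta_1c_2^ic_1^j$. Thus $i=O(1+j)$. Every iteration with $t_k\ne1$ is of one of these two kinds. □

The next lemma is Powell's argument [6] in a dimension-free form.

**Lemma 3.4.** *Consider a BFGS run with $s_k^Ty_k\ge m\|s_k\|^2$ and $\|y_k\|^2\le Ms_k^Ty_k$, where $m>0$. Put $\beta_k=\|B_ks_k\|^2/s_k^TB_ks_k$. Then*

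$$\sum_{k=1}^K(\beta_k+\log^+\tau_k)\le CK,$$

*where $C$ depends only on $m$, $M$ and upper bounds for $\|B_1\|$ and $\|B_1^{-1}\|$.*

**Proof.** The operator $F=B_{K+1}-B_1$ has rank at most $2K$ and eigenvalues at least $-\|B_1\|$. By (2.1),

$$-2K\|B_1\|\le\operatorname{tr}F\le MK-\sum\beta_k.$$

By (2.2) and (2.1),

$$\sum\log\tau_k=\log\det(I+B_1^{-1/2}FB_1^{-1/2})\le\operatorname{tr}(B_1^{-1/2}FB_1^{-1/2})\le MK\|B_1^{-1}\|.$$

It remains to use $\log^+\tau_k\le\log\tau_k+1/\tau_k$ and $1/\tau_k\le\beta_k/m$. □

**Theorem 3.1.** *Suppose that, for some $m>0$,*

$$mI\preceq\nabla^2f(x)\preceq MI\quad\text{for all }x\in X.\tag{3.1}$$

*Then Algorithm 1 converges to the minimizer for every choice of $x_1$, $\Delta_1$ and $B_1$.*

**Proof.** By Lemma 3.1, the iterates are bounded, $g_k^Ts_k\to0$, and $f_k$ converges to $\lim D_k$. Suppose that this limit exceeds $\min f$. Then $\|g_k\|$ is bounded away from zero. Since $|g_k^Ts_k|=t_k\|g_k\|^2/\beta_k$, we get $t_k/\beta_k\to0$.

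Fix $\Lambda>0$ and call $k$ regular if $\beta_k+\log^+\tau_k\le\Lambda$. By Lemma 3.4, at most $CK/\Lambda$ indices $k\le K$ are irregular. Along the regular indices, $t_k\to0$ and $t_k\tau_k\to0$. Lemma 3.2 with $L=M/m$ shows that every large regular index has $t_k\ne1$ and $k\notin J$. For large $\Lambda$ this contradicts Lemma 3.3. Hence $f_k\to\min f$, and (3.1) gives convergence of the iterates. □

## 4. Rate of convergence

Fix a BFGS run and a positive definite operator $A$, typically the Hessian at the solution. Put $\|g\|_*=\|A^{-1/2}g\|$ and

$$\epsilon_k=\max_{0\le\xi\le1}\|A^{-1/2}\nabla^2f(x_k+\xi s_k)A^{-1/2}-I\|.$$

Let $\Sigma$ be the spectrum of $B_1^{-1}A$. Its essential spectrum $\Sigma_e$ is obtained by removing the isolated eigenvalues of finite multiplicity. Let $\mathcal P_K$ be the set of polynomials of degree at most $K$ with $p(0)=1$. For a compact set $E\subset\mathbb C\setminus\{0\}$, define

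$$E^\nu=\{z:\ |z-\zeta|\le\nu|\zeta|\text{ for some }\zeta\in E\},\qquad U_\theta=\{z:\ |z-1|\le\theta\}.$$

The change of variables $x\mapsto A^{1/2}x$ maps BFGS runs to BFGS runs and preserves $t_k,\tau_k,\theta_k,\epsilon_k$ and $\Sigma$. In Lemmas 4.1 and 4.2, and in proofs about BFGS runs, we therefore take $A=I$. Then $\Sigma$ is the spectrum of $B_1^{-1}$, and $y_k=G_ks_k$, where the averaged Hessian $G_k$ satisfies $\|G_k-I\|\le\epsilon_k$. For $\epsilon_k<1$ it follows that $\|y_k\|^2/s_k^Ty_k\le1+\epsilon_k$.

For $z\in\mathbb C\setminus(0,\infty)$, put

$$u_k(z)=(I-zB_k)^{-1}g_k,\qquad \omega_k(z)=\det\big[(I-zB_{k+1})(I-zB_k)^{-1}\big].$$

We also write $w_k(z)=\max\{|\theta_k|,|1-z|\}$ and $N(z)=|z|/|\operatorname{Im}z|$. For nonreal $z$, every self-adjoint $B$ satisfies $\|(I-zB)^{-1}\|\le N(z)$.

The following one-step estimates are the core of the paper. They require no bound on $B_k$ or its inverse.

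**Lemma 4.1.** *Let $\epsilon_k\le1/2$. For nonreal $z$,*

$$|\omega_k(z)|\,\|u_{k+1}(z)\|\le w_k(z)\,(1+3N(z)\epsilon_k)^2\,\|u_k(z)\|.\tag{4.1}$$

*For $|z+1|\le r<1$,*

$$|\omega_k(z)|\le\frac{1+r}{1-r}\cdot\frac{1+\epsilon_k}{1-\epsilon_k}\cdot\frac{2\tau_k}{1+\tau_k}.\tag{4.2}$$

**Proof.** We drop the index $k$ and write $+$ for $k+1$. Let

$$\sigma=s^Ty,\qquad \tilde B=B-\frac{Bss^TB}{s^TBs},\qquad R=(I-z\tilde B)^{-1}.$$

Then $\tilde B\succeq0$, $Rs=s$ and $B_+=\tilde B+yy^T/\sigma$. The two rank-one changes give $\omega=\psi\chi$, where

$$\psi=1+z\frac{s^TB(I-zB)^{-1}Bs}{s^TBs}=\frac{s^TB(I-zB)^{-1}s}{s^TBs},\qquad \chi=1-z\frac{y^TRy}{\sigma}.$$

Since $g$ is a multiple of $Bs$, we have $(I-z\tilde B)u=\psi g$, that is, $u=\psi Rg$. Moreover,

$$(I-zB_+)Rg=g-z\frac{y^TRg}{\sigma}\,y,\qquad (I-zB_+)Ry=\chi y.$$

As $g_+=g+y$, these identities imply

$$\chi u_+=\chi Rg+\Big(1+z\frac{y^TRg}{\sigma}\Big)Ry.$$

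By (2.4), $\sigma=-(1-\theta)s^Tg=-(1-\theta)s^TRg$. We use this to rewrite the term $1$ in the bracket and multiply by $\psi$. The result is the exact relation

$$\omega u_+=Wu,\qquad W=\chi I+\frac{Ry\,\big(zy-(1-\theta)s\big)^T}{\sigma}.\tag{4.3}$$

The quantities $W,\psi,\chi$ do not change when $s$ and $y$ are scaled by a common factor, so let $\|s\|=1$. Write $y=\sigma s+e$ with $e\perp s$. Then $|\sigma-1|\le\epsilon$ and $\|e\|\le\epsilon$. The vector $v=Re/\sigma$ satisfies $s^Tv=0$ and $\|v\|\le2N\epsilon$. Substituting $Ry/\sigma=s+v$ and $\chi=1-z\sigma-ze^Tv$, we obtain

$$W=\big[(1-z\sigma)(I-ss^T)+\theta ss^T\big]+zse^T+(z\sigma-1+\theta)vs^T+z\big(ve^T-(e^Tv)I\big).$$

The four terms have norms at most

$$w+|z|\epsilon,\qquad |z|\epsilon,\qquad 2N\epsilon(2w+|z|\epsilon),\qquad 4|z|N\epsilon^2.$$

Since $w\ge|\operatorname{Im}z|$, we have $|z|\le Nw$. Thus $\|W\|\le w(1+6N\epsilon+6N^2\epsilon^2)$, which proves (4.1).

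Now let $|z+1|\le r$. For $t\ge0$ we have $|1-zt|\ge(1-r)(1+t)$. The spectral theorem and the concavity of $t/(1+t)$ give

$$|\psi|\le\frac{s^TB(I+B)^{-1}s}{(1-r)s^TBs}\le\frac1{(1-r)(1+s^TBs)}\le\frac{\tau}{(1-r)(1-\epsilon)(1+\tau)},$$

because $s^TBs=\sigma/\tau$. Since $z$ lies in the left half-plane, $\|R\|\le1$, and so $|\chi|\le2(1+r)(1+\epsilon)$. This proves (4.2). □

We now multiply these estimates over $k$. Define

$$\Omega_K(z)=\det\big[I-z(B_{K+1}-B_1)(I-zB_1)^{-1}\big].$$

Off the positive real axis, $\Omega_K=\omega_1\cdots\omega_K$. The factors may have poles that come from the intermediate operators. However, the definition shows that $\Omega_K$ is holomorphic on $\widehat{\mathbb C}\setminus\Sigma$, where $\widehat{\mathbb C}$ is the Riemann sphere. By (2.2),

$$\Omega_K(0)=1,\qquad\Omega_K(\infty)=\tau_1\cdots\tau_K.\tag{4.4}$$

**Lemma 4.2.** *Let $\epsilon_k\le1/2$ for $k\le K$. Let $E\supset\Sigma$ be compact with $0\notin E$, let $0<\nu\le1/2$, and put*

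$$\Gamma_K=\frac{75\max_E|z|}{\nu}\Big(\frac1{\min\Sigma}+K\Big)\exp\Big(18\sum_{k=1}^K\sqrt{\epsilon_k/\nu}\Big).\tag{4.5}$$

*Let $h$ be a rational function that is finite at $\infty$ and has all its poles in $E$. Then, for every $\zeta\in\widehat{\mathbb C}\setminus E^{\nu/2}$,*

$$|h(\zeta)\Omega_K(\zeta)|\,\|g_{K+1}\|\le\Gamma_K\|g_1\|\sup_{z\in E^\nu\setminus E}|h(z)|\prod_{k=1}^Kw_k(z).\tag{4.6}$$

**Proof.** Put $a=\min\Sigma$ and $b=\max_E|z|$. By (2.1), $\|B_{K+1}\|\le1/a+3K/2$. Hence $\|I-zB_{K+1}\|\le3b(1/a+K)$ on $E^\nu$. Also $\|u_1\|\le N\|g_1\|$. Using (4.1) and $\log(1+t)\le\sqrt t$, we obtain for nonreal $z\in E^\nu$

$$|\Omega_K(z)|\,\|g_{K+1}\|\le3b\Big(\frac1a+K\Big)N(z)\exp\Big(2\sqrt{3N(z)}\sum\sqrt{\epsilon_k}\Big)\|g_1\|\prod w_k(z).\tag{4.7}$$

This bound degenerates on the real axis, which we repair by averaging.

By the maximum principle, it suffices to prove (4.6) for $\zeta$ on the boundary of $E^{\nu/2}$. Then $|\zeta-z|\ge\nu|z|/2$ for all $z\in E$, with equality for some $z_1\in E$. Let $Q$ be the closed disc with centre $\zeta$ and radius $r_0=\nu|\zeta|/3$.

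A point $z\in Q\cap E$ would satisfy $|z|\ge5|\zeta|/6$, and hence $|\zeta-z|\ge5\nu|\zeta|/12>r_0$, which is impossible. Also $|\zeta|\le5|z_1|/4$, so every $z\in Q$ satisfies $|z-z_1|\le\nu|z_1|$. Therefore $Q\subset E^\nu\setminus E$.

On $Q$ we have $|z|\le7|\zeta|/6$. The area mean of $\sqrt N$ over $Q$ is thus at most

$$\sqrt{7|\zeta|/6}\;\frac{2r_0}{\pi r_0^2}\int_{-r_0}^{r_0}|t|^{-1/2}\,dt=\frac8\pi\sqrt{\frac7{2\nu}}<\frac5{\sqrt\nu}.$$

By Jensen's inequality, the mean of $\log N$ is at most $\log(25/\nu)$. Since $\log|h\Omega_K|$ is subharmonic near $Q$, its value at $\zeta$ does not exceed its mean over $Q$. Multiply (4.7) by $|h(z)|$, take logarithms and average. As $10\sqrt3<18$, this gives (4.6). □

**Theorem 4.1.** *Consider a BFGS run with $\epsilon_k\le1/2$ and $|\theta_k|\le\theta<1$ for $k\le K$. Let $E=\Sigma\cup U_\theta$ and $0<\nu\le1/2$. Then, with $\Gamma_K$ given by (4.5),*

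$$\|g_{K+1}\|_*\le\Gamma_K\,\|g_1\|_*\min_{p\in\mathcal P_K}\max_{z\in E^\nu}|p(z)|.\tag{4.8}$$

**Proof.** Outside $E$ we have $w_k(z)=|1-z|$. Apply Lemma 4.2 with $h(z)=p(z)/(1-z)^K$ and $\zeta=0$. □

The inequality $|\theta_k|\le\theta$ is the strong Wolfe curvature condition. Unit steps need not satisfy it, but in the following setting at least every second one does.

**Theorem 4.2.** *Consider a BFGS run with $B_1\succeq A$, $t_1=\dots=t_K=1$ and $\sum_{k\le K}\epsilon_k\le1/20$. Let $E=\Sigma\cup U_{3/4}$ and $0<\nu\le1/7$. Then (4.8) holds with $\mathcal P_{\lfloor K/2\rfloor}$ in place of $\mathcal P_K$. If these steps fit into the trust region and $\mu\le8/9$, Algorithm 1 accepts all of them without a line search.*

**Proof.** We first bound the operators as in [8]. The inverse update (2.2) leaves $G_k^{-1}$ unchanged. Hence $B_k^{-1}\preceq cG_k^{-1}$ with $c\ge1$ implies $B_{k+1}^{-1}\preceq cG_k^{-1}$. By induction,

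$$B_k^{-1}\preceq\prod_{i<k}\frac{1+\epsilon_i}{1-\epsilon_i}\,I.$$

The product over all $i\le K$ is at most $(1-2\sum\epsilon_i)^{-1}\le10/9$. Thus $\nabla^2f\preceq\frac{10}9B_k$ on the segment $[x_k,x_{k+1}]$. It follows that $\rho_k\ge8/9$, that $-1/9\le\theta_k<1$, and that $y_k^TB_k^{-1}y_k\le\frac{10}9s_k^Ty_k$.

Suppose $k<K$ and $\theta_k>3/4$. Put $\gamma=g_k^TB_k^{-1}g_k$, so that $s_k^Ty_k=\tau_k\gamma$ and $\Pi_k^Tg_{k+1}=g_k+y_k/\tau_k$. By (2.2),

$$s_{k+1}^TB_{k+1}s_{k+1}=-\gamma+\frac{y_k^TB_k^{-1}y_k}{\tau_k^2}+\frac{\theta_k^2\gamma}{\tau_k}\le\Big(\frac{10}9+\theta_k^2\Big)\frac{\gamma}{\tau_k}.$$

The secant equation gives $y_k^Ts_{k+1}=\theta_k\gamma$. By the Cauchy–Schwarz inequality, $s_{k+1}^TG_ks_{k+1}\ge\theta_k^2\gamma/\tau_k$. Since $G_{k+1}\succeq0.9\,G_k$,

$$\tau_{k+1}\ge\frac{0.9\,\theta_k^2}{10/9+\theta_k^2}>\frac14.$$

So $|\theta_{k+1}|\le3/4$, and at least $j=\lfloor K/2\rfloor$ indices satisfy $|\theta_k|\le3/4$.

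Since $\Sigma\subset(0,1]$ and $\nu\le1/7$, we have $E^\nu\subset U_1$. Hence $w_k\le1$ on $E^\nu$ for the remaining indices. Apply Lemma 4.2 with $h(z)=p(z)/(1-z)^j$ and $\zeta=0$. □

For the asymptotic results we make the following assumption.

**Assumption A.** The iterates converge to a point $x_*$ with $\nabla f(x_*)=0$, and $A=\nabla^2f(x_*)$ is positive definite.

**Remark 4.1.** Under Assumption A, $\epsilon_k\to0$ and $\|g_k\|_*$ is comparable to $\|x_k-x_*\|$. In particular, Algorithm 1 eventually skips no update. Discarding finitely many iterations changes $B_1$ by an operator of finite rank. This may change $\Sigma$, but by Weyl's theorem it does not change $\Sigma_e$. Only finitely many points of $\Sigma$ lie outside any neighbourhood of $\Sigma_e$.

For compact $E\subset\mathbb C\setminus\{0\}$, define the convergence factor

$$\mathcal R(E)=\inf_{j\ge1}\ \min_{p\in\mathcal P_j}\ \max_E|p|^{1/j},\qquad\mathcal R(\emptyset)=0.$$

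For example, $\mathcal R([a,b])=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ when $0<a<b$.

**Lemma 4.3.** *Let $E\subset E'$ be compact subsets of $\mathbb C\setminus\{0\}$. If only finitely many points of $E'$ lie outside each neighbourhood of $E$, then $\mathcal R(E')=\mathcal R(E)$.*

**Proof.** Let $q>\mathcal R(E)$ and choose $p\in\mathcal P_j$ with $|p|<q^j$ on $E$. This inequality fails at only finitely many points of $E'$. Let $p_1$ be a polynomial that vanishes there, with $p_1(0)=1$. The polynomials $p_1p^l$, $l\to\infty$, show that $\mathcal R(E')\le q$. The reverse inequality is clear. □

**Theorem 4.3.** *If a BFGS run satisfies Assumption A and $\limsup|\theta_k|\le\theta<1$, then*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\mathcal R(\Sigma_e\cup U_\theta).$$

*If $\theta_k\to0$, the bound is $\mathcal R(\Sigma_e)$.*

**Proof.** Let $q>\mathcal R(\Sigma_e\cup U_\theta)$. By continuity of polynomials, $q>\mathcal R(\Sigma_e\cup U_{\theta'})$ for some $\theta'\in(\theta,1)$. Discard initial iterations so that $|\theta_k|\le\theta'$ and $\epsilon_k\le1/2$ for all $k$, and put $E=\Sigma\cup U_{\theta'}$.

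By Remark 4.1 and Lemma 4.3, some $p\in\mathcal P_j$ satisfies $|p|<q^j$ on $E$, and hence on $E^\nu$ for some $\nu\in(0,1/2]$. Insert $p^{\lfloor K/j\rfloor}$ in (4.8). Since $\epsilon_k\to0$, we have $\Gamma_K=e^{o(K)}$, so the upper limit is at most $q$. Finally, $\mathcal R(\Sigma_e\cup\{1\})=\mathcal R(\Sigma_e)$ by Lemma 4.3. □

The factor $\mathcal R(\Sigma_e)$ cannot be improved. This fact belongs to the linear theory (compare [17]), and we include a proof for completeness.

**Theorem 4.4.** *Let $f(x)=\frac12(x-x_*)^TA(x-x_*)$. There are points $x_1$ arbitrarily close to $x_*$ such that every sequence with $s_k\in B_1^{-1}\operatorname{span}\{g_1,\dots,g_k\}$ satisfies*

$$\liminf_{k\to\infty}\|x_k-x_*\|^{1/k}\ge\mathcal R(\Sigma_e).$$

*Every BFGS run is such a sequence.*

**Proof.** In a BFGS run, the range of $B_k-B_1$ lies in $\operatorname{span}\{g_1,\dots,g_k\}$. Hence so does $B_1s_k=-t_kg_k-(B_k-B_1)s_k$. This proves the last claim.

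Take $A=I$ and $x_*=0$, so that $x_{K+1}=p(B_1^{-1})x_1$ for some $p\in\mathcal P_K$. We may assume that $\Sigma_e$ is infinite, since otherwise $\mathcal R(\Sigma_e)=0$.

For each $K\ge1$, choose $K+1$ points of $\Sigma_e$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $\Sigma_e$. Choose disjoint closed intervals $I_{K,0},\dots,I_{K,K}$ centred at these points, so small that the bound $2$ holds for any choice of one node in each interval. Then, for $p\in\mathcal P_K$,

$$\mathcal R(\Sigma_e)^K\le\max_{\Sigma_e}|p|\le2(K+1)\max_i\min_{I_{K,i}}|p|.$$

The spectral subspace of $B_1^{-1}$ for each $I_{K,i}$ has infinite dimension. We can therefore choose one vector $v_{K,i}$ from each so that the whole family is orthonormal. Put $x_1=c\sum_{K,i}K^{-2}v_{K,i}$ with $c>0$. Its spectral projection for $I_{K,i}$ has norm at least $cK^{-2}$. Hence

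$$\|x_{K+1}\|\ge\frac{c\,\mathcal R(\Sigma_e)^K}{2K^2(K+1)}.\qquad\square$$

## 5. Superlinear convergence

We recall some standard facts from [20, Chapters 3 and 5]. The logarithmic capacity of a compact set $S\subset(0,\infty)$ is

$$\operatorname{cap}S=\lim_{j\to\infty}\min\{\max_S|p|^{1/j}:\ p\text{ monic of degree }j\},\qquad\operatorname{cap}\emptyset=0.$$

A compact set obtained by adding countably many points to a compact set of capacity zero has capacity zero. If $\operatorname{cap}S>0$, Bernstein's lemma gives $\mathcal R(S)\ge e^{-G(0)}>0$, where $G$ is the Green function of $\widehat{\mathbb C}\setminus S$ with pole at infinity.

Theorem 4.3 does not settle superlinear convergence for practical step length rules. These do not enforce $\theta_k\to0$, and the nonmonotone rule even permits $|\theta_k|>1$. We need only the following weak property.

**Assumption B.** There are constants $C_0\ge1$ and $\gamma_0>0$ such that, for all $k$ and $K$,

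$$|\theta_k|\le C_0\max\{1,\tau_k\},\qquad\#\{k\le K:t_k\ne1\}\le C_0\big(1+\#\{k\le K:|\tau_k-1|>\gamma_0\}\big).$$

The next theorem is uniform in the space and in the objective function.

**Theorem 5.1.** *Let $S\subset(0,\infty)$ be compact with capacity zero, let $\bar\epsilon_k\le1/2$ tend to zero, and let $q\in(0,1)$. There is an index $K_0$, depending only on $S$, $\{\bar\epsilon_k\}$, $q$, $C_0$ and $\gamma_0$, with the following property. Every BFGS run that satisfies $\Sigma\subset S$, $\epsilon_k\le\bar\epsilon_k$ and Assumption B obeys*

$$\|g_{K+1}\|_*\le q^K\|g_1\|_*\qquad\text{for all }K\ge K_0.$$

**Proof.** Take $A=I$. We may assume $1\in S$, so that $a=\min S\le1\le b=\max S$. For every $\xi>0$ there is a monic polynomial $p$ of some degree $i\ge1$ such that

$$|p|<\xi^i\ \text{on }S,\qquad\text{all zeros of }p\text{ lie in }[a,b],\qquad|p(0)|\ge a^i.\tag{5.1}$$

Indeed, projecting the zeros onto $[a,b]$ does not increase $|p|$ on $S$.

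By Lemma 3.4 and Assumption B, there is a constant $C_1$, common to all the runs considered, with

$$\prod_{k=1}^K\max\{1,w_k(z)\}\le C_1^K\qquad\text{for }|z|\le3b.\tag{5.2}$$

For fixed $E$ and $\nu$, we also have $\Gamma_K=e^{o(K)}$ uniformly over these runs.

Suppose that the theorem is false. Then for infinitely many $K$ there is a run, which may depend on $K$, with

$$\|g_{K+1}\|>q^K\|g_1\|.\tag{5.3}$$

All limits below are taken along these values of $K$.

*Part 1: most $\tau_k$ are close to one.* Put

$$T=\prod_{k=1}^K\tau_k,\qquad V=\sum_{k=1}^K\log\frac{1+\tau_k}{2\sqrt{\tau_k}}.$$

We show that $V=o(K)$. Fix $r\in(0,1)$ and choose $\xi\in(0,a)$ with $(2C_1/q)(\xi/a)^r<1$. Take $p$ as in (5.1), and $\nu\le1/2$ so small that $|p|\le\xi^i$ on $S^\nu$. Let $l=\lceil rK/i\rceil$, $j=il$, and

$$F(z)=\Omega_K(z)\,\frac{p(z)^l}{(1+z)^j}.$$

This function is holomorphic on $\widehat{\mathbb C}\setminus(S\cup\{-1\})$. By (4.4),

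$$\max\{|F(0)|,|F(\infty)|\}\ge a^j\max\{1,T\}.\tag{5.4}$$

Apply Lemma 4.2 with $E=S$ and $h=1$. By (5.2) and (5.3), $|\Omega_K|\le(2C_1/q)^K$ on the boundary of $S^\nu$ for large $K$. There $|1+z|\ge1$, so

$$|F|\le(2C_1/q)^K\xi^j<a^j.$$

Now apply the maximum principle outside $S^\nu$ and the disc $|z+1|\le r$. The right-hand side of (5.4) is at least $a^j$, so $|F|$ must reach it on the circle $|z+1|=r$. On this circle we use (4.2), noting that $\prod 2\tau_k/(1+\tau_k)=\sqrt Te^{-V}$. Since $\max\{1,T\}\ge\sqrt T$, we obtain

$$a^j\sqrt T\le\Big(\frac{b+2}r\Big)^j\Big(\frac{1+r}{1-r}\Big)^Ke^{o(K)}\sqrt T\,e^{-V}.$$

Therefore

$$\limsup\frac VK\le r\log\frac{b+2}{ar}+\log\frac{1+r}{1-r}.$$

Letting $r\to0$ gives $V=o(K)$.

The summands of $V$ are nonnegative, and they are bounded away from zero when $\tau_k$ lies outside a neighbourhood of $1$. So, for each $\theta>0$, only $o(K)$ indices have $|\tau_k-1|>\theta$. By Assumption B and (2.4), only $o(K)$ indices have $|\theta_k|>\theta$.

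*Part 2: the contradiction.* Choose a new $\xi\in(0,a)$ with $C_1(\xi/a)^{1/2}<q$, and a corresponding $p$ as in (5.1). Since $1\in S$, there are $\theta,\nu\in(0,1/2]$ such that $|p|\le\xi^i$ on $E^\nu$, where $E=S\cup U_\theta$.

Put $l=\lceil K/(2i)\rceil$ and $j=il$. By Part 1, for large $K$ at least $j$ indices satisfy $w_k(z)=|1-z|$ outside $E$. Apply Lemma 4.2 with $h=p^l/(1-z)^j$ and $\zeta=0$, and bound the other factors $w_k$ by (5.2). This yields

$$\|g_{K+1}\|\le\Gamma_KC_1^K(\xi/a)^{K/2}\|g_1\|,$$

which contradicts (5.3) for large $K$. □

We can now state the main result. By the *standard Wolfe method* we mean a BFGS run whose steps satisfy $f_{k+1}\le f_k+\delta g_k^Ts_k$ and $\theta_k\le\delta'$, where $0<\delta<1/2$ and $\delta<\delta'<1$, and which takes $t_k=1$ whenever this is admissible.

**Theorem 5.2.** *Let $A$ and $B_1$ be positive definite, and let $\Sigma_e$ be the essential spectrum of $B_1^{-1}A$. Consider Algorithm 1 or the standard Wolfe method.*

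*(i) If $\operatorname{cap}\Sigma_e=0$, then for every twice continuously differentiable $f$, every generated sequence that satisfies Assumption A obeys*

$$\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=0.$$

*In particular, Algorithm 1 converges R-superlinearly from every starting point if $f$ satisfies (3.1) and has Hessian $A$ at its minimizer.*

*(ii) If $\operatorname{cap}\Sigma_e>0$, then for the quadratic with Hessian $A$ there are starting points arbitrarily close to $x_*$ from which $\liminf\|x_k-x_*\|^{1/k}>0$.*

**Proof.** Part (ii) follows from Theorem 4.4, since $\mathcal R(\Sigma_e)>0$. For part (i), we first verify Assumption B after discarding finitely many iterations.

In Algorithm 1, $0<t_k\le1$ gives $|\theta_k|\le\max\{1,\tau_k\}$. By Assumption A, Lemma 3.2 applies with any fixed $L>1$ for large $k$. Since $\min\{2-\mu,2-2\delta\}>1$, there is $\gamma_0>0$ such that every large $k\in J$ has $\tau_k>1+\gamma_0$. Lemma 3.3 now gives Assumption B.

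In the Wolfe method, the decrease condition and Taylor's theorem give $t_k\tau_k\le2+o(1)$, so $\theta_k$ is bounded. Take $0<\gamma_0<\min\{1-2\delta,\delta'\}$ and consider the indices with $|\tau_k-1|\le\gamma_0$. For these, $t_k\ge(1-\delta')/(1+\gamma_0)$, so $d=-B_k^{-1}g_k$ tends to zero. Consequently,

$$\frac{f(x_k+d)-f_k}{g_k^Td}=1-\frac{\tau_k}2+o(1),\qquad\frac{\nabla f(x_k+d)^Td}{g_k^Td}=1-\tau_k+o(1).$$

The unit step is thus admissible at all large indices of this kind, which gives Assumption B.

In both cases a tail of the sequence is a BFGS run with $\epsilon_k\le1/2$ and $\epsilon_k\to0$ that satisfies Assumption B. By Remark 4.1, its set $\Sigma$ is the union of $\Sigma_e$ and a countable set, and so has capacity zero. Apply Theorem 5.1 with $S=\Sigma$ and arbitrary $q$. The last assertion of (i) follows from Theorem 3.1. □

## 6. Examples

The following examples are analytical. They show what the theorems add to the earlier theory and where they stop.

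**Example 6.1** (*two widely separated scales*). Let $\Sigma\subset[1/(4\kappa),1/\kappa]\cup[1/4,1]$ with $\kappa\ge4$. Each interval may contain any number of eigenvalues. Take $E=\Sigma\cup U_{3/4}$, $\nu=1/14$ and

$$p(z)=(1-\kappa z)(1-z)^j,\qquad j=1+\lceil8\log(3\kappa)\rceil.$$

The thickened disc lies in $U_{7/8}$, where $|p|\le3\kappa(7/8)^j\le7/8$. On the thickened lower interval, $|1-\kappa z|\le7/8$ and $|1-z|\le1$. So $|p|\le7/8$ on $E^\nu$.

Suppose that $|\theta_k|\le3/4$ and $\epsilon_k\le c/\log^2\kappa$, where $c$ is a sufficiently small absolute constant. Inserting powers of $p$ in (4.8) shows that

$$O\big(\log\kappa\,\log(\kappa/\varepsilon)\big)$$

iterations reduce $\|g_k\|_*$ by a factor $\varepsilon\in(0,1)$, in any dimension. By Theorem 4.2, unit steps achieve the same count without the condition on $\theta_k$, provided also that $\sum\epsilon_k\le1/20$ over these iterations. For comparison, the estimates in [8] need on the order of $\kappa$ or $n\log\kappa$ iterations to take effect.

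**Example 6.2** (*the extended Rosenbrock function*). This is one of the test problems of [1]. After moving the solution to the origin, its version on $\ell^2$ is

$$f(x)=\sum_{i\ge1}\big[100(x^{(2i)}-2x^{(2i-1)}-(x^{(2i-1)})^2)^2+(x^{(2i-1)})^2\big].$$

The Hessian at the origin repeats one positive definite $2\times2$ block with distinct eigenvalues. No choice $B_1=bI$ makes $B_1-A$ compact, so the compactness condition of [13] fails. However, $\Sigma_e$ consists of two points. By Theorem 5.2, for every $b>0$, every sequence of Algorithm 1 that converges to the solution does so R-superlinearly.

**Example 6.3** (*the Dennis–Moré condition can fail*). Let $X=\ell^2$ with basis $\{e_j\}$, and let $B_1=2I$. Put $a_j=c^{j^2}$ with $c>0$ small, and prescribe

$$g_{2j-1}=a_je_j,\qquad g_{2j}=\tfrac12a_je_j.$$

By (2.2), the unit BFGS steps for these gradients are $s_1=-a_1e_1/2$ and

$$s_{2j}=s_{2j-1},\qquad s_{2j+1}=-\tfrac12a_{j+1}e_{j+1}+2(a_{j+1}/a_j)^2s_{2j}.$$

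Define $x_k=-\sum_{i\ge k}s_i$. The ratios $r_k=\|g_k-x_k\|/\|x_k\|$ tend to zero, and they are uniformly small when $c$ is small. Let $\varphi$ be a smooth function that equals $1$ near $0$ and vanishes on $[1/100,\infty)$. Put

$$f(x)=\tfrac12\|x\|^2+\sum_k\varphi\Big(\frac{\|x-x_k\|^2}{\|x_k\|^2}\Big)(g_k-x_k)^T(x-x_k).$$

The summands have disjoint supports. The $k$th one, its gradient and its Hessian are $O(r_k\|x\|^2)$, $O(r_k\|x\|)$ and $O(r_k)$, respectively. So $f$ is twice continuously differentiable and satisfies (3.1), with $x_*=0$, $A=I$ and $\nabla f(x_k)=g_k$.

The ratio of $f_k-f_{k+1}$ to the predicted reduction is close to $3/2$ for odd $k$ and close to $1$ for even $k$. Hence, for small $c$ and large $\Delta_1$, Algorithm 1 generates these points. Here $\Sigma_e=\{1/2\}$ and the convergence is R-superlinear. But $\|x_{2j}\|/\|x_{2j-1}\|\to1/2$, and the quotient in (1.4) tends to $1$ along the odd indices. Thus Theorem 5.2 cannot be derived by verifying (1.4), and its conclusion cannot be strengthened to Q-superlinear convergence.

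## 7. Concluding remarks

Near a nondegenerate minimizer of a twice continuously differentiable function, BFGS responds to the shape of the spectrum much as conjugate gradients do on a quadratic. For Algorithm 1 and the standard Wolfe method, R-superlinear convergence is guaranteed exactly when the essential spectrum of $B_1^{-1}\nabla^2f(x_*)$ has capacity zero. The criterion does not depend on the scale of $B_1$, the weight $\eta$ or the threshold $\mu$.

Two questions remain open. The identity (4.3) uses that each step is parallel to $B_k^{-1}g_k$, so exact solutions of (1.2) are not covered when the constraint is active infinitely often. Also, when the capacity is positive, we have not determined the exact R-factor for unit steps, and the radius $3/4$ and degree $\lfloor K/2\rfloor$ in Theorem 4.2 are not claimed to be optimal.
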